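# The Resolution of the Grid-Functional KL Divergence under Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional variational inference maximizes an ELBO whose gap is the grid-functional KL divergence, an average of marginal KL divergences over random grids of geometric size. A zero gap is known to identify the posterior. We determine what a small gap guarantees. Fix a Matérn-$\nu$ prior on $[0,1]^d$ with additive white noise, a dataset and a bounded likelihood. Among all variational processes with the same noise level and gap at most $e^{-L}$, the largest Wasserstein distance to the posterior has exact order

$$(\log L/L)^{\nu/d}\ \text{ if }\nu<d/2,\qquad \log L/\sqrt L\ \text{ if }\nu=d/2,\qquad L^{-2\nu/(2\nu+d)}\ \text{ if }\nu>d/2,$$

as $L\to\infty$. The lower bound holds for every non-adaptive placement of the grid points. We also find the exact order for grid sizes with stretched-exponential tails. For $\nu\le d/2$, a whole range of these heavier tails gives no improvement in order.

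## 1 Introduction

Variational inference in function space compares distributions over functions rather than over weights [2]. Its natural objective, the functional KL divergence, is infinite for many pairs of models [3]. Ma and Hernández-Lobato [1] therefore introduced the *grid-functional KL divergence*, which averages marginal KL divergences over a random number of random measurement points. They take this number to be geometric. Its light tail keeps the divergence finite, and its unbounded support makes the divergence vanish only at the posterior.

This guarantee is qualitative. A variational approximation rarely reaches zero divergence, so we need to know how far from the posterior it can be when the divergence is $\delta>0$. For the functional KL divergence and a Gaussian target, Talagrand's inequality [6] bounds the Wasserstein error by $O(\sqrt\delta)$. We ask how much of this bound survives on a grid.

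We answer the question up to constant factors for Matérn priors with white noise, fixed data and a bounded likelihood. Our contributions are the following.

- We construct processes whose ELBO gap is at most $\delta$ and whose error decays only polylogarithmically in $1/\delta$ (Proposition 1). One process defeats every non-adaptive rule for placing the points.
- We prove a matching upper bound for uniform grids, including all logarithmic factors (Proposition 2). The rate has a phase transition at $\nu=d/2$. Both bounds cover geometric and stretched-exponential grid sizes.
- We show that the same lower bound applies to every method that learns a process from noisy evaluations on such grids, whatever its objective (Corollary 1).

## 2 Backgrounds

**Grid-functional KL divergence.** Write $\mathbf f^{\mathbf X}$ for the values of $f$ on a finite set $\mathbf X$, and $\mathbf X_{\mathcal D}$ for the inputs of a dataset $\mathcal D$. A random grid is $\mathbf X=\mathbf X_{\mathcal D}\cup\{x_1,\dots,x_N\}$, where $N$ is random and the $x_i$ are independent and uniform on the index set $\mathcal T$. The divergence of [1] is

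$$\mathcal D_{grid}[q\|p]=\mathbb E_{\mathbf X}\,D_{KL}[q(\mathbf f^{\mathbf X})\|p(\mathbf f^{\mathbf X})].$$

If $p_{\mathcal D}$ is the posterior, then $\mathcal D_{grid}[q\|p_{\mathcal D}]$ is the gap between the log evidence and the grid ELBO [1, Proposition 3].

**Noisy processes.** The finiteness result of [1] concerns processes $f=g+\epsilon$, where $g$ is a latent function and $\epsilon$ is Gaussian white noise of common variance. The stochastic process generators used there as a variational family also have this form.

## 3 Problem setting and the worst-case error

Let $\mathcal T=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(\mathcal T)$. The following assumptions hold throughout.

**Prior.** Under $p$, the latent function $g$ is a centered stationary Gaussian process with spectral density $S(\omega)\propto(b^2+|\omega|^2)^{-\nu-d/2}$, where $b,\nu>0$. The noise variance is $\sigma^2>0$.

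**Likelihood.** The set $\mathbf X_{\mathcal D}$ is fixed and may be empty. The likelihood $\ell$ is a bounded function of $\mathbf f^{\mathbf X_{\mathcal D}}$. We rescale it so that $0\le\ell\le1$, and assume $Z=\mathbb E_p\ell>0$. Thus $p_{\mathcal D}=\ell p/Z$.

**Variational processes.** An *admissible* process is any joint law of a continuous function $g$ and a vector $\mathbf f^{\mathbf X_{\mathcal D}}$. Outside $\mathbf X_{\mathcal D}$ it is completed by $f=g+\epsilon$, with independent $\mathcal N(0,\sigma^2)$ noise. The prior and the posterior are admissible.

**Grid size.** For some $\beta\in(0,1]$, some $a_1,a_2>0$ and all large $n$,

$$e^{-a_1n^\beta}\le\Pr(N\ge n)\le e^{-a_2n^\beta}.\tag{1}$$

Geometric grids have $\beta=1$.

Let $W(q,q')$ be the 1-Wasserstein distance between the laws of $g$ in $L^2(\mathcal T)$. It equals the largest difference between expectations of a 1-Lipschitz functional of $g$. We study

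$$\mathcal E(\delta)=\sup\{W(q,p_{\mathcal D}):\ q\text{ admissible},\ \mathcal D_{grid}[q\|p_{\mathcal D}]\le\delta\}.$$

This is the best error bound that follows from the ELBO gap alone. Positive constants $c,C$ may depend on the prior, the data, the likelihood and the law of $N$, but not on $\delta$ or $q$.

## 4 The exact order of the worst-case error

Put $s=\nu/d$ and $\alpha=1/(\beta(1+2s))$, and define

$$r(L)=\begin{cases}(\log L/L)^{s},&\alpha<1,\ s<1/2,\\ \log L/\sqrt L,&\alpha<1,\ s=1/2,\\ L^{-1/2-\alpha(s-1/2)},&\alpha<1,\ s>1/2,\\ L^{-\alpha s},&\alpha\ge1.\end{cases}$$

A gap of $e^{-L}$ constrains grids of up to about $L^{1/\beta}$ points. Such a grid resolves about $L^\alpha$ coordinates of a single sample path.

### 4.1 Processes that the grid cannot detect

**Proposition 1** (Lower bound). *Assume the upper bound in (1). For all large $L$ there is an admissible $q$ with*

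$$\mathcal D_{grid}[q\|p_{\mathcal D}]\le e^{-L}\qquad\text{and}\qquad W(q,p_{\mathcal D})\ge c\,r(L).$$

*The same $q$ works when $x_1,\dots,x_N$ are placed by any random rule independent of $f$.*

The construction (Appendix A.1) adds a fast oscillation to the law of each of many wavelet coefficients. Each oscillation is orthogonal to polynomials of low degree, and their signs are drawn from an error-correcting code. Detecting the change then requires high-order information about a constant fraction of the coefficients at one scale.

### 4.2 A matching guarantee

**Proposition 2** (Upper bound). *Assume the lower bound in (1), with uniform points. For all large $L$, every admissible $q$ with $\mathcal D_{grid}[q\|p_{\mathcal D}]\le e^{-L}$ satisfies $W(q,p_{\mathcal D})\le C\,r(L)$.*

The proof (Appendices A.2–A.4) reduces the problem to Gaussian deconvolution in growing dimension. Well-resolved coordinates are recovered by Fourier inversion, and the others through their moments.

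Together, the propositions give

$$\boxed{\ \mathcal E(\delta)\asymp r\big(\log(1/\delta)\big)\quad\text{as }\delta\to0.\ }$$

**Remark (geometric grids).** For $\beta=1$, the result reads as follows.

| Smoothness | Order of $\mathcal E(e^{-L})$ | Order of $L$ needed to guarantee error $\varepsilon$ |
|---|---|---|
| $\nu<d/2$ | $(\log L/L)^{\nu/d}$ | $\varepsilon^{-d/\nu}\log(1/\varepsilon)$ |
| $\nu=d/2$ | $\log L/\sqrt L$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| $\nu>d/2$ | $L^{-2\nu/(2\nu+d)}$ | $\varepsilon^{-1-d/(2\nu)}$ |

The critical row includes the Ornstein–Uhlenbeck prior on an interval. Reconstructing each path from $L$ noisy values would give only the regression rate $L^{-\nu/(2\nu+d)}$. All three rows are faster, and the last is its square.

**Remark (heavier tails).** If $\nu\le d/2$, the order of $\mathcal E$ is the same for every $\beta\in(d/(d+2\nu),1]$. If $\nu>d/2$, every decrease in $\beta$ improves it.

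### 4.3 Other objectives on the same grids

**Corollary 1.** *Take $\mathcal D=\emptyset$ and assume the upper bound in (1). Suppose an estimator $\hat q$ sees $J$ independent copies of $(\mathbf X,\mathbf f^{\mathbf X})$ from an unknown admissible $q$. For all large $J$ there are two admissible processes, one of them $p$, such that every estimator has $W(\hat q,q)\ge c\,r(\log J)$ with probability at least $1/3$ under one of them.*

## 5 Related Works

**Function-space objectives.** Sun et al. [2] use measurement sets of fixed size, and Burt et al. [3] show that the functional KL divergence is often infinite. Wasserstein and regularized KL objectives are proposed in [4, 5]. The closest result to ours is the identification statement [1, Proposition 1]. We know of no published rate for it.

**Deconvolution.** In fixed dimension with fixed Gaussian noise, Nguyen [7] proves an inverse bound of order $(\log(1/\delta))^{-1/2}$. Dedecker and Michel [8] obtain the corresponding minimax rate. Wei and Nguyen [9] treat finite mixtures with repeated observations, and Zhu and Wang [10] discuss the obstacles to testing a full law from sparse functional data. In our problem the dimension is infinite, and both the effective dimension and the effective noise level change with $\delta$.

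**Techniques.** Moment comparison in Wasserstein distance is developed in [11, 12, 13], and [14] gives a one-dimensional example that matches Gaussian moments. Building limited independence from codes is classical [15]. Our least-squares step follows Cohen, Davenport and Leviatan [17]. Lemma 9 is a variant of Lehec's proof of Talagrand's inequality [19], see also [20], combined with an identity of Verdú [21].

## 6 Conclusion

For Matérn priors with white noise and grid sizes satisfying (1), the identification property of the grid-functional KL divergence strengthens to the error bound $C\,r(\log(1/\delta))$, and no further. This is a worst case over admissible processes for fixed data. It does not assert that a particular variational family or optimizer attains the worst case.

# Appendix

## A Proof of Theoretical results

Write $\lambda_j=j^{-1-2s}$, and assume that $L$ is large. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$.

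### A.1 Proof of Proposition 1 and Corollary 1

In this subsection we regard the prior $g$ as a process on all of $\mathbb R^d$.

**Lemma 1** (Localized coordinates). *For each $l\ge1$ there are $m_l=(4^l/2)^d$ real Schwartz functions $\varphi_{l,j}$ such that the variables $u_{l,j}=\int g\varphi_{l,j}$ are independent standard normals under $p$. With $v_{l,j}(x)=\mathbb E_p[g(x)u_{l,j}]$, they satisfy:*

*(a) $\sum_j|v_{l,j}(x)|\le Cm_l^{-s}$ for all $x$;*

*(b) $\sum_l\lambda_{m_l}\sum_j\langle h,\varphi_{l,j}\rangle^2\le C\int h^2$ for all $h\in L^2(\mathbb R^d)$;*

*(c) $\int_{\mathbb R^d\setminus\mathcal T}|\varphi_{l,j}|\le C_Am_l^{-A}$ for every $A$.*

**Proof.** The Meyer wavelet $\psi$ is a real Schwartz function with orthonormal integer translates and Fourier support in $2\pi/3\le|\omega|\le8\pi/3$ [16]. For $j\in\mathbb Z^d$ with $4^{-l}j\in[1/4,3/4)^d$, put

$$\Psi_{l,j}(x)=2^{ld}\prod_i\psi(4^lx_i-j_i).$$

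Different levels have essentially disjoint Fourier supports, so these functions are orthonormal.

Normalize $S$ as the Fourier multiplier of the covariance operator. Define $\varphi_{l,j}$ by applying the multiplier $S^{-1/2}$ to $\Psi_{l,j}$. Then the $u_{l,j}$ are independent standard normals, and $v_{l,j}$ is obtained by applying $S^{1/2}$ to $\Psi_{l,j}$. Rescaling gives

$$v_{l,j}(x)=4^{-l\nu}V_l(4^lx-j),\qquad\varphi_{l,j}(x)=4^{l(\nu+d)}\Phi_l(4^lx-j).$$

The families $V_l$ and $\Phi_l$ are bounded in Schwartz space. Indeed, each derivative of $(b^216^{-l}+|\omega|^2)^{\pm(\nu/2+d/4)}$ is bounded uniformly in $l$ on compact sets avoiding the origin. This proves (a) and (c).

On the Fourier support of level $l$ we have $S^{-1}\le C/\lambda_{m_l}$. Apply Bessel's inequality on each of these supports and sum over $l$ to obtain (b). $\square$

**Lemma 2** (One oscillation). *Let $u\sim\mathcal N(0,1)$, let $k\ge1$ be an integer, and put $a=10\sqrt k$. There is a function $h:\mathbb R\to[-1,1]$ such that $\mathbb E[h(u)\sin(au)]\ge1/4$ and $\mathbb E[h(u)\pi(u)]=0$ for every polynomial $\pi$ of degree less than $k$.*

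**Proof.** The Hermite expansion of $e^{iau}$ shows that the projection of $\sin(au)$ onto these polynomials has squared norm at most

$$e^{-a^2}\sum_{i<k}a^{2i}/i!\le2^ke^{-a^2/2}.$$

Gaussian hypercontractivity gives $\|\pi\|_4\le3^{k/2}\|\pi\|_2$, and Hölder's inequality then gives $\|\pi\|_2\le3^k\|\pi\|_1$. Hence

$$|\mathbb E[\pi(u)\sin(au)]|\le(3\sqrt2e^{-25})^k\|\pi\|_1\le\|\pi\|_1/10.$$

By the Hahn–Banach theorem, this functional of $\pi$ is represented by a function $h_0$ with $|h_0|\le1/10$. Take $h(u)=(\sin(au)-h_0(u))/1.1$, and use $\mathbb E\sin^2(au)\ge0.49$. $\square$

**Lemma 3** (Signs). *There is $\eta>0$ such that, for all large $m$, some random vector $\varepsilon\in\{\pm1\}^m$ takes at most $e^{m/200}$ values and satisfies $\mathbb E\prod_{j\in I}\varepsilon_j=0$ whenever $0<|I|\le2\eta m$.*

**Proof.** This is the Gilbert–Varshamov argument. Draw $e_1,\dots,e_m$ uniformly from $\mathbb F_2^{\lfloor m/200\rfloor}$. The probability that some such $I$ has $\sum_{j\in I}e_j=0$ is at most $2^{-\lfloor m/200\rfloor}\sum_{i\le2\eta m}\binom mi$. This is less than one for small $\eta$. Fix vectors with no such $I$, and put $\varepsilon_j=(-1)^{\langle e_j,y\rangle}$ with $y$ uniform. $\square$

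**The construction.** Choose a set of $R$ levels, and a degree $k_l$ for each. Let $h_l$ and $a_l=10\sqrt{k_l}$ come from Lemma 2. Let the sign vectors $\varepsilon_l$ come from Lemma 3 with $m=m_l$. Define

$$H=\prod_l\mathbb E_{\varepsilon_l}\prod_j\big(1+\varepsilon_{l,j}h_l(u_{l,j})\big),\qquad q_0=Hp,\qquad q=\ell q_0/Z',$$

where $Z'=\mathbb E_{q_0}\ell$. We have $\mathbb E_pH=1$ and $0\le H\le2^{\sum_lm_l}$. After restriction to $\mathcal T$, the process $q_0$ is admissible, and so is $q$ if $Z'>0$.

**Lemma 4** (Marginals). *For every set $\mathbf X\subset\mathcal T$ of at most $n$ points,*

$$1+\chi^2\big[q_0(\mathbf f^{\mathbf X})\|p(\mathbf f^{\mathbf X})\big]\le\prod_l\Big[1+2^{m_l}\Big(1+\frac c{Rn\lambda_{m_l}}\Big)^{-\eta k_lm_l}\Big].\tag{2}$$

**Proof.** Write $g=\sum u_{l,j}v_{l,j}+g'$, summing over the chosen levels. Under both $p$ and $q_0$, the remainder $g'$ is independent of $u$ and has the same law.

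Let $V$ be the matrix with entries $v_{l,j}(x)$ for $x\in\mathbf X$. By Cauchy–Schwarz and Lemma 1(a),

$$|Vu|^2\le CR\sum_lm_l^{-s}\sum_ju_{l,j}^2\sum_{x\in\mathbf X}|v_{l,j}(x)|.$$

So $V^\top V\preceq\sigma^2T$ for a diagonal matrix $T=\operatorname{diag}(t_{l,j})$ with $\sum_jt_{l,j}\le CRn\,m_l\lambda_{m_l}$. Consequently $V=\sigma BT^{1/2}$ for some contraction $B$.

Consider the observation $y=T^{1/2}u+\mathcal N(0,I)$. Under either law, $\mathbf f^{\mathbf X}$ can be simulated by adding to $\sigma By$ independent copies of $g'(\mathbf X)$ and $\mathcal N(0,\sigma^2(I-BB^\top))$. By data processing, it suffices to bound the divergence between the laws of $y$.

The likelihood ratio of $y$ is $\mathbb E_p[H\mid y]$. It is a product of independent factors, one for each level:

$$\sum_I\Big(\mathbb E\prod_{j\in I}\varepsilon_{l,j}\Big)\prod_{j\in I}\mathbb E_p[h_l(u_{l,j})\mid y_{l,j}].$$

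The terms of this sum are orthogonal, and the empty set contributes $1$. Since $h_l$ has no Hermite component of degree below $k_l$, Mehler's formula gives

$$\mathbb E_p\big(\mathbb E_p[h_l(u_{l,j})\mid y_{l,j}]\big)^2\le\big(t_{l,j}/(1+t_{l,j})\big)^{k_l}.$$

At most $\eta m_l$ indices have $t_{l,j}>CRn\lambda_{m_l}/\eta$. Every nonempty $I$ with a nonzero coefficient therefore contains at least $\eta m_l$ other indices. There are at most $2^{m_l}$ sets $I$, which proves (2). $\square$

**Lemma 5** (Distance). *Suppose that $Z'\ge Z/2$, and that $L^c\le m_l\le L^C$ and $k_l\le L^C$ on the chosen levels. Then*

$$W(q,p_{\mathcal D})\ge c\Big(\sum_lm_l^{-2s}/k_l\Big)^{1/2}.$$

**Proof.** Let $G_l(u)$ be the maximum of $m_l^{-1}\sum_j\varepsilon_j\sin(a_lu_{l,j})$ over $\varepsilon$ in the support of $\varepsilon_l$.

Under $q_0$, level $l$ can be sampled by first drawing $\varepsilon_l$. Given this draw, the variables $\varepsilon_{l,j}\sin(a_lu_{l,j})$ are independent with means at least $1/4$. Under $p$, the sines are independent and centered. Hoeffding's inequality and a union bound give

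$$q_0(G_l<1/5)\le e^{-m_l/800},\qquad p(G_l>1/8)\le e^{m_l/200-m_l/128}.$$

Since $q\le2q_0/Z$, $p_{\mathcal D}\le p/Z$ and $|G_l|\le1$, it follows that $\mathbb E_qG_l-\mathbb E_{p_{\mathcal D}}G_l\ge1/20$.

Put $w_l^2=m_l\lambda_{m_l}/a_l^2$, $w^2=\sum_lw_l^2$ and $G=\sum_lw_l^2G_l$. The two expectations of $G$ differ by at least $w^2/20$. Each $G_l$ is $a_l/\sqrt{m_l}$-Lipschitz, so

$$|G(u)-G(u')|\le w\Big(\sum_l\lambda_{m_l}|u_l-u'_l|^2\Big)^{1/2}.\tag{3}$$

It remains to make $G$ a function of $g$ on $\mathcal T$. Let $\tilde u_{l,j}=\int_{\mathcal T}g\varphi_{l,j}$. By (3) and Lemma 1(b), $G(\tilde u)$ is a $Cw$-Lipschitz function of $g\in L^2(\mathcal T)$.

By Lemma 1(c), $u_{l,j}-\tilde u_{l,j}$ is a centered Gaussian of negligible variance under $p$. If $\xi$ is standard normal under $p$, then under any law with density at most $\Theta$, Jensen's inequality applied to $e^{\xi^2/4}$ gives $\mathbb E\xi^2\le4\log(\sqrt2\Theta)$. Both $q$ and $p_{\mathcal D}$ have densities at most $\exp(L^C)$. Replacing $u$ by $\tilde u$ thus changes both expectations of $G$ negligibly. Since $w\ge L^{-C}$, we obtain $W(q,p_{\mathcal D})\ge cw$. $\square$

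**Proof of Proposition 1.** By (1), choose $n\asymp L^{1/\beta}$ with $\Pr(N+|\mathbf X_{\mathcal D}|>n)\le e^{-2L}$. Then $n\lambda_m\asymp(L^\alpha/m)^{1+2s}$. For a large integer constant $A$, choose the parameters as follows.

| Case | Levels | $k_l$ |
|---|---|---|
| $\alpha\ge1$ | one, with $m_l\asymp L^\alpha$ | $A$ |
| $\alpha<1,\ s>1/2$ | one, with $m_l\asymp L^\alpha$ | $\lceil AL/m_l\rceil$ |
| $\alpha<1,\ s<1/2$ | one, with $m_l\asymp L/\log L$ | $A$ |
| $\alpha<1,\ s=1/2$ | all with $L^{(1+2\alpha)/3}\le m_l\le L^{(2+\alpha)/3}$ | $\lceil AL/(m_l\log L)\rceil$ |

In every row, $\sum_lm_l^{-2s}/k_l\asymp r(L)^2$. In the last row this sum has $R\asymp\log L$ terms, each of order $\log L/L$.

The base $1+c/(Rn\lambda_{m_l})$ in (2) is at least $1+c$ in the first two rows, and at least $L^c$ in the last two. For large $A$, each factor in (2) is therefore at most $1+e^{-3L}$. So the $\chi^2$ divergence is at most $e^{-2L}$ on every set of at most $n$ points. Taking $\mathbf X=\mathbf X_{\mathcal D}$ gives $|Z'-Z|\le e^{-L}$, and Lemma 5 yields the distance bound.

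Now let $\mathbf X\supset\mathbf X_{\mathcal D}$ have at most $n$ points, and let $\varrho$ be the density of $q_0(\mathbf f^{\mathbf X})$ relative to $p(\mathbf f^{\mathbf X})$. The density of $q(\mathbf f^{\mathbf X})$ relative to $p_{\mathcal D}(\mathbf f^{\mathbf X})$ is $\varrho Z/Z'$. Bounding KL by $\chi^2$,

$$D_{KL}[q(\mathbf f^{\mathbf X})\|p_{\mathcal D}(\mathbf f^{\mathbf X})]\le(Z/Z')^2\operatorname{Var}_{p_{\mathcal D}}\varrho\le4e^{-2L}/Z.$$

On larger sets the divergence is at most $\log(2\sup H)\le L^C$. Hence $\mathcal D_{grid}[q\|p_{\mathcal D}]\le(4/Z+L^C)e^{-2L}\le e^{-L}$. No step used the positions of the points. $\square$

**Proof of Corollary 1.** Take $q$ from Proposition 1 with $L=2\log J$. The KL divergence between the two laws of all the observations is $J\mathcal D_{grid}[q\|p]\le1/J$. By Pinsker's inequality, every test between them errs with probability at least $1/3$ under one hypothesis. Apply this to the test that selects whichever of $p,q$ is closer to $\hat q$. $\square$

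### A.2 Proof of Proposition 2: reduction to finite dimension

Since $r(4L)\asymp r(L)$, we may assume that $\mathcal D_{grid}[q\|p_{\mathcal D}]\le e^{-4L}$.

**Removing the data.** Put $q_0=Zq+(1-\ell)p$, and note that $p=Zp_{\mathcal D}+(1-\ell)p$. Joint convexity of KL gives $\mathcal D_{grid}[q_0\|p]\le e^{-4L}$. Kantorovich duality gives $W(q_0,p)=Z\,W(q,p_{\mathcal D})$. It therefore suffices to bound $W(q_0,p)$.

Let $D_n$ be the expected marginal KL divergence from $q_0$ to $p$ on $n$ uniform points. By data processing, $D_n$ is nondecreasing and $\Pr(N\ge n)D_n\le e^{-4L}$. From now on, fix $n=\lfloor(L/a_1)^{1/\beta}\rfloor$. Then $n\ge cL$ and $D_n\le e^{-3L}$.

We use a standard consequence of the Donsker–Varadhan inequality. If $\mathbb E_Pe^{|U|/B}\le2$ and $D_{KL}[Q\|P]\le1$, then

$$|\mathbb E_QU-\mathbb E_PU|\le CB\,D_{KL}[Q\|P]^{1/2}.\tag{4}$$

For a law $Q$ on $\mathbb R^M$, write $Q_\tau=Q*\mathcal N(0,\operatorname{diag}\tau_j)$. A scalar $\tau$ means that all $\tau_j$ are equal.

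**Lemma 6** (Reduction). *There are constants $c_0,C$ such that, for every $M_0\in[C,c_0n/\log n]$, there are an integer $M\in[M_0/C,M_0]$ and laws $Q,P$ on $\mathbb R^M$ with:*

*(a) $P=\mathcal N(0,\operatorname{diag}\gamma_j)$, where $\gamma_j\le C\lambda_j$;*

*(b) $D_{KL}[Q_{\tau_0}\|P_{\tau_0}]\le e^{-2L}$, where $\tau_0=2\sigma^2/n$;*

*(c) $W(q_0,p)\le W_1(Q,P)+CM^{-s}$.*

**Proof.** Split $\mathcal T$ into $J^d$ equal cubes. Consider the functions that are polynomials of degree at most $\lfloor\nu\rfloor$ on each cube. Take the largest $J$ for which this space has dimension $M\le M_0$. Let $\Pi$ be the orthogonal projection onto it, and let $\phi=(\phi_1,\dots,\phi_M)$ be an orthonormal basis. By scaling, $|\phi(x)|^2\le CM$.

On each cube, $\Pi$ is bounded in the supremum norm and fixes these polynomials. Taylor's theorem bounds its error on $e^{i\omega\cdot x}$ by $C\min(1,|\omega|/J)^{\lfloor\nu\rfloor+1}$. Integrating the square against $S$ gives

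$$\mathbb E_p\|g-\Pi g\|^2\le CJ^{-2\nu}\le CM^{-2s}.\tag{5}$$

The statistic $U=f(x_1)^2-\sigma^2-\langle\phi(x_1),\phi(x_2)\rangle f(x_1)f(x_2)$ has conditional mean $\|g-\Pi g\|^2$ given $g$. Apply (4) with $B=CM$ and $D_2\le e^{-3L}$. This shows that (5) also holds under $q_0$.

Let $G=n^{-1}\sum_{i\le n}\phi(x_i)\phi(x_i)^\top$. The matrix Chernoff bound [18] gives

$$\Pr(G\not\succeq I/2)\le M\exp\big(-n/(8\sup_x|\phi(x)|^2)\big),$$

which is at most $1/4$ for small $c_0$. When $G\succeq I/2$, define

$$\theta=G^{-1}n^{-1}\sum_i\phi(x_i)g(x_i),\qquad g_\theta=\langle\theta,\phi\rangle.$$

Given $g$, the vectors $\phi(x_i)(g-\Pi g)(x_i)$ are independent and centered. Therefore

$$\mathbb E_{x_1,\dots,x_n}\big[\mathbf 1_{G\succeq I/2}\|g-g_\theta\|^2\big]\le(1+CM/n)\|g-\Pi g\|^2.$$

By Markov's inequality we can fix distinct points outside $\mathbf X_{\mathcal D}$ with three properties: $G\succeq I/2$; the marginal KL divergence is at most $8e^{-3L}$; and $\mathbb E\|g-g_\theta\|^2\le CM^{-2s}$ under both processes. Let $Q,P$ be the laws of $\theta$ under $q_0,p$. Then (c) holds.

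Applied to $f$ instead of $g$, the same linear map gives $\theta+\mathcal N(0,\sigma^2G^{-1}/n)$. Adding further independent noise proves (b).

Finally, rotate the basis to diagonalize $P$, with $\gamma_1\ge\dots\ge\gamma_M$. For $C\le j\le M$, apply (5) to a coarser partition whose space has dimension between $cj$ and $j/2$. That space approximates $g_\theta$ with mean squared error at most $Cj^{-2s}$. Hence $(j/2)\gamma_j\le\sum_{i>j/2}\gamma_i\le Cj^{-2s}$. The bounded trace handles the remaining $j$. $\square$

By (4) and Lemma 6(b),

$$\mathbb E_Q\theta_j^2=\gamma_j+O(e^{-L}).\tag{6}$$

Write $\mathrm{TV}_\tau$ for the total variation distance between $Q_\tau$ and $P_\tau$. We have $W_1(Q_\tau,P_\tau)\le\int|y|\,d|Q_\tau-P_\tau|$. If $\sum_j\tau_j\le C$, Cauchy–Schwarz and (6) give

$$W(q_0,p)\le CM^{-s}+2\Big(\sum_j\tau_j\Big)^{1/2}+C\,\mathrm{TV}_\tau^{1/2}.\tag{7}$$

**Case 1: $\alpha\ge1$.** Take $M_0=L^\alpha\asymp n^{1/(1+2s)}$ and $\tau=\tau_0$. Then $\mathrm{TV}_\tau\le e^{-L}$ and $M\tau_0\asymp L^{-2\alpha s}$, so (7) proves the claim.

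In the remaining cases $\alpha<1$, and we will always have $M\le L$.

### A.3 Proof of Proposition 2: deconvolution

Put

$$\Delta(\xi)=\int e^{i\xi\cdot\theta}\,d(Q-P),\qquad|\xi|_*^2=\sum_j(\lambda_j+1/n)\xi_j^2.$$

**Lemma 7** (Recoverable frequencies). *There are constants $c_*,C_*$ with the following property. Let $\xi=\xi^0+\dots+\xi^R$, where the summands have disjoint supports. For $1\le l\le R$, let $\rho_l\in(0,1]$, and let $k_l\ge C_*\sum_j\lambda_j(\xi^l_j)^2$ be a positive even integer. Suppose that*

$$\frac{|\xi^0|}{\sqrt n}+\sum_{l\ge1}\rho_l|\xi^l|_*\le c_*\sqrt L,\qquad\sum_{l\ge1}k_l\log(2/\rho_l)\le L/8.\tag{8}$$

*Then $|\Delta(\xi)|\le Ce^{-L/8}+2\big(\prod_{l\ge1}(1+e^{-k_l})-1\big)$.*

**Proof.** Let $|\cdot|_\circ$ be the norm dual to $|\cdot|_*$. Since $M\le L$, each of $P$, $P_{\tau_0}$ and $\mathcal N(0,\tau_0I)$ gives probability at most $e^{-L}$ to $\{|\cdot|_\circ>C\sqrt L\}$. Also $\mathrm{TV}_{\tau_0}\le e^{-L}$. So the set $E=\{|\theta|_\circ\le2C\sqrt L\}$ satisfies $Q(E^c)+P(E^c)\le4e^{-L}$.

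Let $Q',P'$ be the unnormalized restrictions to $E$, and put $\mu=Q'-P'$. The signed measure $\mu_{\tau_0}$ has total variation norm at most $Ce^{-L}$. For $\zeta\in\mathbb C^M$,

$$\int e^{\zeta\cdot\theta}d\mu=e^{-\tau_0\zeta\cdot\zeta/2}\int e^{\zeta\cdot y}d\mu_{\tau_0}.$$

Use Cauchy–Schwarz and $|\mu_{\tau_0}|\le(Q'+P')_{\tau_0}$ to get

$$\Big|\int e^{\zeta\cdot\theta}d\mu\Big|\le C\exp\big(-L/2+C\sqrt L\,|\operatorname{Re}\zeta|_*+2\tau_0|\zeta|^2\big).$$

For small $c_*$, this is at most $Ce^{-L/4}$ whenever $\zeta=i\xi^0+\sum_{l\ge1}z_l\xi^l$ with $|z_l|=\rho_l$. Put $U_l=\xi^l\cdot\theta$. For integers $0\le i_l\le k_l$, Cauchy's estimate gives

$$\Big|\int e^{iU_0}\prod_{l\ge1}\frac{U_l^{i_l}}{i_l!}\,d\mu\Big|\le Ce^{-L/4}\prod_{l\ge1}\rho_l^{-k_l}.$$

The same bound holds without the factor $e^{iU_0}$. Define

$$F_1=e^{iU_0}\prod_{l\ge1}\sum_{a<k_l}\frac{(iU_l)^a}{a!},\qquad F_2=\prod_{l\ge1}\Big(1+\frac{U_l^{k_l}}{k_l!}\Big)-1.$$

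Each is a sum of at most $\prod_l2^{k_l}$ such terms, with coefficients of modulus one. By (8), both have $\mu$-integral at most $Ce^{-L/8}$ in modulus. Taylor's theorem gives $|e^{i\xi\cdot\theta}-F_1|\le F_2$. Therefore

$$|\Delta(\xi)|\le4e^{-L}+\Big|\int F_1d\mu\Big|+\int F_2\,d(\mu+2P')\le Ce^{-L/8}+2\mathbb E_PF_2.$$

Under $P$ the $U_l$ are independent centered Gaussians. For large $C_*$,

$$\mathbb E_PU_l^{k_l}/k_l!\le(e\operatorname{Var}_PU_l/k_l)^{k_l/2}\le e^{-k_l}.\qquad\square$$

We apply Lemma 7 on two ellipsoids.

**First ellipsoid.** There is $c_1>0$, independent of $M\le L$, such that

$$|\Delta|\le e^{-c_1L/\log L}\quad\text{on}\quad\Omega_1=\Big\{\sum_j\lambda_j\xi_j^2\le c_1L/\log L\Big\}.\tag{9}$$

Indeed, on $\Omega_1$ we have $|\xi|_*^2\le2L^{2+2s}$. Take $\xi^0=0$, $R=1$ and $\rho_1=L^{-1-s}$, and let $k_1$ be the largest even integer allowed by (8). Then $k_1\asymp L/\log L$.

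**Second ellipsoid.** Suppose $s>1/2$. Fix $\vartheta\in(1,s+1/2)$, and put $m=\lceil L^\alpha\rceil$ and $w_j=\min(1,m/j)^\vartheta$. For a small constant $c_2>0$,

$$|\Delta|\le e^{-L/\log^4L}\quad\text{on}\quad\Omega_2=\Big\{\sum_jw_j^2\xi_j^2\le c_2nL\Big\}.\tag{10}$$

To see this, let $\xi^0$ contain the coordinates $j\le m$, and let $\xi^l$ contain those with $2^{l-1}m<j\le2^lm$. There are $O(\log L)$ blocks. Since $\lambda_m\asymp1/n$, on $\Omega_2$ we have $|\xi^0|^2\le c_2nL$ and, for $l\ge1$,

$$|\xi^l|_*^2\le Cc_2L\,2^{2l\vartheta},\qquad C_*\sum_j\lambda_j(\xi^l_j)^2\le Cc_2L\,2^{-l(1+2s-2\vartheta)}.$$

Take $\rho_l=2^{-l(\vartheta+1)}$. Let $k_l$ be the least even integer above $Cc_2L\,2^{-l(1+2s-2\vartheta)}+L/\log^3L$. The two left sides in (8) are then at most $C\sqrt{c_2L}$ and $Cc_2L+CL/\log L$. For small $c_2$, Lemma 7 applies and gives (10).

**Lemma 8** (Smoothing). *Let $\Omega=\{\sum_je_j\xi_j^2\le B\}$ with all $e_j>0$. Suppose that $\sum_je_j/\tau_j\le B/4$. Then*

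$$\mathrm{TV}_\tau\le4\exp\Big(-\frac B{16\max_je_j/\tau_j}\Big)+\sup_\Omega|\Delta|^{1/2}\prod_j(4+4\gamma_j/\tau_j)^{1/4}.$$

**Proof.** Let $\Xi\sim\mathcal N(0,\operatorname{diag}\tau_j^{-1})$. Gaussian concentration gives

$$\pi_0:=\Pr(\Xi\notin\Omega)\le\exp\big(-B/(8\max_je_j/\tau_j)\big).$$

Let $\phi$ be the density of $\mathcal N(0,\operatorname{diag}\tau_j)$, and let $\chi=\sqrt\phi$. The Fourier transform $\hat\chi$ is positive, and $\hat\chi^2$ is proportional to the density of $\Xi/2$. Define the real function $\chi_1$ by $\hat\chi_1=\hat\chi\mathbf 1_{\Omega/2}$, and put $\phi_1=\chi_1^2$.

By Plancherel's theorem, $\|\chi-\chi_1\|_2^2=\pi_0$, so $\|\phi-\phi_1\|_1\le2\sqrt{\pi_0}$. Also $0\le\hat\phi_1\le\hat\phi\mathbf 1_\Omega$. Fourier inversion therefore bounds $|(Q-P)*\phi_1|$ by $\epsilon_0=\phi(0)\sup_\Omega|\Delta|$. Identifying smoothed laws with their densities, we get

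$$(P_\tau-Q_\tau)_+\le|(P-Q)*(\phi-\phi_1)|+\min(P_\tau,\epsilon_0).$$

The first term integrates to at most $4\sqrt{\pi_0}$. The second integrates to at most $\sqrt{\epsilon_0}\int\sqrt{P_\tau}$. Finally, $\phi(0)=\prod_j(2\pi\tau_j)^{-1/2}$ and $\int\sqrt{P_\tau}=\prod_j(8\pi(\gamma_j+\tau_j))^{1/4}$. $\square$

Note that the product in Lemma 8 is at most $\exp(M+C\sum_j\lambda_j/\tau_j)$.

**Case 2: $\alpha<1$ and $s<1/2$.** Take $M_0=c_3L/\log L$ and $\tau_j=\sqrt{\lambda_j\lambda_M}$. The ratios $\lambda_j/\tau_j=(M/j)^{s+1/2}$ have maximum $M^{s+1/2}$ and sum at most $CM$. For small $c_3$, Lemma 8 and (9) make $\mathrm{TV}_\tau$ negligible. Since $\sum_j\tau_j\le CM^{-2s}$, inequality (7) gives $W(q_0,p)\le C(\log L/L)^s$.

**Case 3: $\alpha<1$ and $s>1/2$.** Take $M_0=r(L)^{-1/s}$. This is a power of $L$ with exponent in $(\alpha,1)$. Put $\tau_j=Aw_jm/(nL)$ for a large constant $A$. Since $\sum_jw_j\le Cm$,

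$$\sum_jw_j^2/\tau_j\le CnL/A,\qquad\max_jw_j^2/\tau_j\le nL/(Am).$$

All $\tau_j$ are at least $L^{-C}$, so the product in Lemma 8 is at most $e^{CM\log L}$. Lemma 8 and (10) make $\mathrm{TV}_\tau$ negligible. Finally, $\sum_j\tau_j\le Cm^2/(nL)\asymp r(L)^2$, and (7) proves the claim.

### A.4 Proof of Proposition 2: the critical case

When $s=1/2$, a logarithmic number of scales contribute equally. We combine them with the following transport inequality.

**Lemma 9** (Transport). *Let $P^\circ=\mathcal N(0,\Gamma)$ on $\mathbb R^M$, with $0\prec\Gamma\preceq aI$, and suppose $D_{KL}[Q^\circ\|P^\circ]<\infty$. Put $K^\circ(t)=D_{KL}[Q^\circ_{1/t}\|P^\circ_{1/t}]$. Then*

$$W_2(Q^\circ,P^\circ)^2\le4\int_0^\infty\frac{K^\circ(t)}{(t+1/a)^2}\,dt.$$

**Proof.** Let $Y_t=t\theta+B_t$, where $\theta\sim Q^\circ$ and $B$ is an independent Brownian motion. Let $\mathcal F_t$ be the filtration of $Y$. Put

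$$\Sigma_t=(\Gamma^{-1}+tI)^{-1},\qquad v_t=\mathbb E[\theta\mid\mathcal F_t]-\Sigma_tY_t.$$

Thus $v_t$ is the difference between the posterior means of $\theta$ under $Q^\circ$ and under $P^\circ$. The mismatched estimation identity [21] states that $K^\circ(t)=\frac12\int_0^t\mathbb E|v_u|^2du$. The innovations theorem [22] states that $\tilde B_t=Y_t-\int_0^t\mathbb E[\theta\mid\mathcal F_u]du$ is an $\mathcal F_t$-Brownian motion.

Since $\dot\Sigma_t=-\Sigma_t^2$,

$$d(\Sigma_tY_t)=\Sigma_tv_t\,dt+\Sigma_t\,d\tilde B_t.$$

The integral $I_t=\int_t^\infty\Sigma_uv_u\,du$ converges absolutely in $L^2$, because $K^\circ$ is bounded and $\Sigma_u\preceq I/(u+1/a)$. Moreover, $\Sigma_tY_t\to\theta$ in $L^2$. Therefore

$$\theta-\Sigma_tY_t=I_t+\int_t^\infty\Sigma_u\,d\tilde B_u.$$

At $t=0$ the stochastic integral has law $P^\circ$, so $W_2^2\le\mathbb E|I_0|^2$. Conditioning on $\mathcal F_t$ gives $\mathbb E[I_t\mid\mathcal F_t]=v_t$. Hence

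$$\mathbb E|I_0|^2=2\int_0^\infty\mathbb E\langle I_t,\Sigma_tv_t\rangle dt=2\int_0^\infty\mathbb E\langle v_t,\Sigma_tv_t\rangle dt\le4\int_0^\infty\frac{dK^\circ(t)}{t+1/a}.$$

Integration by parts completes the proof. $\square$

**Case 4: $\alpha<1$ and $s=1/2$.** Write $\Lambda=\log L$ and take $M_0=L/\Lambda^2$, so that $M^{-s}\asymp r(L)$. Let $K(t)=D_{KL}[Q_{1/t}\|P_{1/t}]$. We claim that

$$K(t)\le C(\Lambda^2+t\Lambda/L)\qquad\text{for }1\le t\le L^2.\tag{11}$$

All estimates below are uniform in this range of $t$. For a large constant $A$, put

$$\kappa=\Lambda^2+At\Lambda/L,\qquad\tau_j=t^{-1}\max(1,\kappa/j)^2.$$

Since $\lambda_j=j^{-2}$,

$$\sum_j\lambda_j/\tau_j\le3t/\kappa\le\frac{3L}{A\Lambda},\qquad\max_j\lambda_j/\tau_j\le t/\kappa^2\le\frac L{A\Lambda^3}.$$

Lemma 8 and (9) show that $\mathrm{TV}_\tau$ is negligible.

We next convert this into a KL bound. We have $L^{-2}\le\tau_j\le L^C$, and $Q_\tau$ is at most the maximum of the noise density. Thus $\log(Q_\tau/P_\tau)(y)\le L^C(1+|y|^2)$. For $x>x'>0$ we have $x\log(x/x')\le(x-x')(1+\log(x/x'))$. It follows that

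$$D_{KL}[Q_\tau\|P_\tau]\le L^C\int(1+|y|^2)(Q_\tau-P_\tau)_+.$$

By (6) and Cauchy–Schwarz,

$$\int|y|^2(Q_\tau-P_\tau)_+=\int|y|^2(P_\tau-Q_\tau)_++O(Me^{-L})\le L^C\,\mathrm{TV}_\tau^{1/2}+O(Me^{-L}).$$

So $D_{KL}[Q_\tau\|P_\tau]$ is negligible.

Let $\mathsf h$ denote differential entropy. By (6), for both $\tau'=\tau$ and $\tau'=1/t$, the divergence $D_{KL}[Q_{\tau'}\|P_{\tau'}]$ differs negligibly from $\mathsf h(P_{\tau'})-\mathsf h(Q_{\tau'})$. Since $\tau_j\ge1/t$, we have $\mathsf h(P_{1/t})\le\mathsf h(P_\tau)$. Adding noise cannot increase the mutual information with $\theta$, so

$$\mathsf h(Q_\tau)-\mathsf h(Q_{1/t})\le\frac12\sum_j\log(t\tau_j)\le\sum_{j\le\kappa}\log(\kappa/j)\le\kappa.$$

Hence $K(t)\le\kappa+1$, which proves (11).

Finally, apply Lemma 9 to $Q^\circ=Q_{L^{-2}}$ and $P^\circ=P_{L^{-2}}$, with $a=C$. Data processing gives $K^\circ(t)\le K(\min(t,L^2))$. For $t\le cL\le1/\tau_0$, Lemma 6(b) gives $K(t)\le e^{-2L}$. Therefore

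$$W_2(Q^\circ,P^\circ)^2\le Ce^{-2L}+C\int_{cL}^\infty\frac{\Lambda^2+\min(t,L^2)\Lambda/L}{t^2}\,dt\le\frac{C\Lambda^2}L.$$

Removing the added noise costs at most $2\sqrt M/L$ in $W_1$. Lemma 6(c) now gives $W(q_0,p)\le C\log L/\sqrt L$. This completes the proof of Proposition 2. $\square$
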